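\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\EE}{\mathbf E}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Sequential $r$-fold tests with arbitrary statistics:\\ the rarest outcome determines the largest significance level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine asymptotically the largest significance level of a sequential $r$-fold goodness-of-fit test with small levels at the individual stages. The statistics may be arbitrary functions of the frequencies, and the number of outcomes is unrestricted. If all expected frequencies are large compared with the logarithms of the levels, the Bessel process exponent of the Pearson test is the exact worst case. For smaller expected frequencies this exponent fails, and the extremal test counts the rarest outcome. For very rare outcomes the largest level is a constant multiple of the level of the last stage, and we identify the constant. The main tool is a sharp dimension-free nonlinear hypercontractive inequality for nested multinomial samples.
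\end{abstract}

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be independent trials with outcomes $1,\dots,N$, $N\ge2$. All probabilities are computed under the hypothesis $H$ that outcome $j$ has probability $p_j>0$. Write $\nu_j(m)$ for its frequency in the first $m$ trials and $X(m):=\sum_j(\nu_j(m)-mp_j)^2/(mp_j)$ for the Pearson statistic. Given sample sizes $n_1<\dots<n_r=n$, the sequential chi-squared test of Zakharov, Sarmanov and Sevastyanov \cite{ZSS} accepts $H$ at the first stage $k$ with $X(n_k)\le x_k^*$. It rejects $H$ if there is no such stage.

We allow any statistics. An \emph{$r$-fold test} is a collection of events $A_1,\dots,A_r$, where $A_k$ is determined by $\nu_1(n_k),\dots,\nu_N(n_k)$, that is, $A_k$ is symmetric in the first $n_k$ trials. The levels of the stages and the significance level of the test are
\[
\alpha_k:=\PP(A_k),\qquad \alpha:=\PP(A_1\cap\dots\cap A_r).
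\]

For fixed $N$ and $p_j$ the Pearson statistics converge jointly to values of a normalized squared Bessel process \cite{ZS}. In this limit Savelov \cite{Sav} found the exact asymptotics of $\alpha$ for $r=2$. If $n_1/n_2\to c^2$, $\ln\alpha_2/\ln\alpha_1=P^2$ and $c<P<1/c$, his formula gives
\begin{equation}\label{sav}
\alpha=\alpha_1^{\frac{P^2-2cP+1}{1-c^2}+o(1)},\qquad \alpha_1\to0 .
\end{equation}
So the two stages together have a polynomially smaller level than either of them. The formula does not say whether this gain survives when the levels decrease with the sample size, when $N$ is large, or when other statistics are used. In such regimes the Gaussian approximation can fail even for one Pearson statistic (see \cite{GP}). We find how much of the gain is guaranteed, for every $r$.

The known general bounds leave this question open. The maximal correlation argument of \cite{DKS} gives $\alpha\le\alpha_1\alpha_2+\sqrt{\alpha_1\alpha_2n_1/n_2}$, with no polynomial gain. In the Gaussian model the exponent (\ref{sav}) is an upper bound for all events by Nelson's hypercontractive inequality \cite{Nel}. For Poisson variables that inequality is false, although it holds for decreasing functions \cite{NPY}. Hypercontractivity for global functions \cite{KLLM,KLM} applies to general product spaces, but it is sharp at best up to constant factors in the correlation. Sharp nonlinear inequalities are known for powers of a fixed finite space \cite{PS,YAC}.

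Below, $N$ and $p_1,\dots,p_N$ may depend on $n$ in any way. Let $p_*:=\min_jp_j$, let $\nu_*(m)$ be the frequency of an outcome of probability $p_*$, and put
\[
h(x):=x\ln x-x+1 .
\]
Our first result is the hypercontractive inequality that we need. It is also of interest apart from testing.

\begin{theorem}\label{th1}
Fix $t\in(0,1)$, $q>1$, $R>1$ and put $a:=tR^q+(1-t)R$. Let $T\to\infty$, $m/n\to t$ and $np_*\ge(1+o(1))T$. If an event $B$ is symmetric in the first $n$ trials and $\PP(B)\le e^{-Th(a)+o(T)}$, then $M:=\PP(B\mid\xi_1,\dots,\xi_m)$ satisfies
\begin{equation}\label{mom}
\EE M^q\le\exp\bigl\{-T\bigl(th(R^q)+q(1-t)h(R)\bigr)+o(T)\bigr\}.
\end{equation}
Consequently,
\begin{equation}\label{tail}
\PP\bigl(M\ge e^{-T(1-t)h(R)}\bigr)\le e^{-Tth(R^q)+o(T)} .
\end{equation}
\end{theorem}

If $T=np_*$ and $p_*\to0$, both bounds are attained by $B=\{\nu_*(n)\ge aT\}$. The proof differentiates a norm along a flow, as in Gross \cite{Gr} and, in nonlinear form, in \cite{PS}. Sharpness comes from two further steps. Symmetry bounds the jumps of a conditional probability in terms of its current value, and the entropy inequality is applied with a weight depending on that value.

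We now turn to tests. Fix $r\ge2$, numbers $0=t_0<t_1<\dots<t_r=1$ and positive numbers $\theta_1,\dots,\theta_r$ with $\theta_r=1$. Suppose that $n\to\infty$, $L\to\infty$, $L=o(n)$, $n_k/n\to t_k$, and consider tests with
\begin{equation}\label{lev}
\alpha_r=e^{-(1+o(1))L},\qquad \alpha_k\le e^{-(\theta_k+o(1))L},\quad k<r .
\end{equation}
The governing parameter is the smallest expected frequency $\mu:=np_*$. A test of the form $A_k=\{\nu_*(n_k)\ge x_k^*\}$ will be called a \emph{counting test}.

For $y\ge0$ put $H_\sigma(y):=\sigma h(1+y/\sqrt\sigma)$ if $0<\sigma<\infty$, and $H_\infty(y):=y^2/2$. For any vector $(y_1,\dots,y_r)$ write $\bar y_k:=t_k^{-1}\sum_{j\le k}(t_j-t_{j-1})y_j$. Define
\begin{equation}\label{J}
J_\sigma:=\min\Bigl\{\sum_{k=1}^r(t_k-t_{k-1})H_\sigma(y_k):\ y_k\ge0,\ \ t_kH_\sigma(\bar y_k)\ge\theta_k,\ \ k=1,\dots,r\Bigr\}.
\end{equation}
The next theorem is the main result.

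\begin{theorem}\label{th2}
Consider any sequence of hypotheses with $\mu/L\to\sigma\in(0,\infty]$. Every $r$-fold test satisfying $(\ref{lev})$ has
\[
\alpha\le e^{-(J_\sigma+o(1))L},
\]
and some counting test satisfying $(\ref{lev})$ attains this bound.
\end{theorem}

The number $J_\infty$ is the exponent of the probability that a Bessel process of fixed dimension exceeds $\sqrt{2\theta_kt_kL}$ at every time $t_k$.

\begin{corollary}\label{cor1}
Let $r=2$, $n_1/n_2\to c^2$, $\ln\alpha_2/\ln\alpha_1\to P^2$, $c<P<1/c$ and $L=\ln(1/\alpha_2)$. If $\mu/L\to\infty$, then the right-hand side of $(\ref{sav})$ is an upper bound on $\alpha$ for all statistics and all numbers of outcomes. If $\mu/L\to\sigma\in(0,\infty)$, a counting test has a strictly smaller exponent.
\end{corollary}

From now on let $\theta_k\le1$ for all $k$, so that the last stage is the strictest. When $\mu=o(L)$ the polynomial gain disappears, but counting tests remain extremal on a finer scale. Let $v$ be the least concave majorant of the points $(0,0),(t_1,\theta_1),\dots,(t_r,\theta_r)$, and let $x_k$ be its slope on $[t_{k-1},t_k]$. Put
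\[
D:=\sum_{k=1}^r(t_k-t_{k-1})\,x_k\ln x_k\qquad(0\ln0:=0).
\]

\begin{theorem}\label{th3}
Consider any sequence of hypotheses with $\mu=o(L)$ and $\ln\mu=o(L)$, and put $K:=\lceil L/\ln(L/\mu)\rceil$. Every $r$-fold test satisfying $(\ref{lev})$ has
\[
\alpha\le\alpha_r\,e^{-(D+o(1))K},
\]
and some counting test satisfying $(\ref{lev})$ attains this bound.
\end{theorem}

It remains to treat expected frequencies as small as a power of $\alpha_r$. Let $\mathcal W(\gamma)$ be the set of finite vectors $w$ with $0\le w_i\le\gamma$ and $\sum w_i\le1$. Take independent variables $\eta_i$ uniform on $[0,1]$ and put $W(t):=\sum_iw_i\mathbf 1\{\eta_i\le t\}$. Define
\[
\Psi_\gamma:=\lim_{\delta\downarrow0}\ \sup_{w\in\mathcal W(\gamma)}\PP\bigl(W(t_k)\ge\theta_k-\delta\ \text{ for all }k<r\bigr).
\]

\begin{theorem}\label{th4}
Let $0<\gamma\le1$. If $\gamma<1$, consider the hypotheses with $\mu\ge e^{-(\gamma+o(1))L}$; if $\gamma=1$, consider all hypotheses. Every $r$-fold test satisfying $(\ref{lev})$ has
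\[
\alpha\le(\Psi_\gamma+o(1))\,\alpha_r ,
\]
and equality holds for some such hypotheses and tests. For $\gamma=1$ it holds for a sequential Pearson test.
\end{theorem}

\begin{corollary}\label{cor2}
Let $r=2$, $t_1=c^2$, $\theta_1=P^{-2}$ and $P\ge1$. The largest possible limit of $\alpha/\alpha_2$ equals
\[
\begin{cases}
1, & \text{if } P\ge1/c,\\
1-(1-c^2)^{\lfloor P^2\rfloor}, & \text{if } c^2\le1/(2\lfloor P^2\rfloor+1),\\
c^2, & \text{if } c^2\le j/(j+1)<P^{-2}\text{ for some integer } j\ge1 .
\end{cases}
\]
\end{corollary}

\begin{remark}
For a two-fold test with $\ln\alpha_1\sim\ln\alpha_2$, the largest level in the four regimes is
\[
\alpha_2^{\frac2{1+c}+o(1)},\qquad \alpha_2^{J_\sigma+o(1)},\qquad \alpha_2\,c^{(2+o(1))K},\qquad (c^2+o(1))\,\alpha_2 .
\]
These correspond to $\mu/L\to\infty$, to $\mu/L\to\sigma\in(0,\infty)$, to Theorem \ref{th3}, and to unrestricted hypotheses.
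\end{remark}

\begin{remark}
Theorems \ref{th2} and \ref{th3} give exponents, not prefactors. For $r=2$ the evaluation of $\Psi_1$ is a known problem on weighted Bernoulli sums. Cs\'oka \cite{Cs} conjectured that equal weights are optimal, and partial results are in \cite{FMP}. We do not settle that conjecture. The values in Corollary \ref{cor2} come from theorems of Frankl.
\end{remark}

\section{Proof of Theorem \ref{th1}}

Put $h_+(x):=h(\max(x,1))$ and $g_q(x):=x^q-1-q(x-1)$.

\begin{lemma}\label{l1}
Let $f(\xi_1,\dots,\xi_n)$ be symmetric, $0\le f\le1$, and $M_s:=\EE(f\mid\xi_1,\dots,\xi_s)$. If $s<n$ and $M_s>0$, then
\[
(n-s)\,p_*\,h_+(M_{s+1}/M_s)\le\ln(1/M_s).
\]
\end{lemma}

\begin{proof}
Fix $\xi_1,\dots,\xi_s$ and an outcome $j$ for which $\xi_{s+1}=j$ gives $\rho:=M_{s+1}/M_s>1$. Let $\QQ$ be the law of the remaining $n-s$ trials with density $f/M_s$, and let $Z$ be the frequency of $j$ among them. This law is exchangeable and $\QQ(\xi_{s+1}=j)=p_j\rho$, so $\EE_{\QQ}Z=(n-s)p_j\rho$. Jensen's inequality gives
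\[
(n-s)p_j\rho\ln\rho\le\ln\EE_{\QQ}\rho^Z\le\ln\frac{\EE\rho^Z}{M_s}\le\ln\frac1{M_s}+(n-s)p_j(\rho-1).\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
For $q>1$ define $\kappa_q$ on $[0,\infty)$ by $\kappa_q(0):=(q-1)/q$ and
\[
\kappa_q(h(x)):=g_q(x)/h(x^q),\qquad x>1 .
\]
Then $\kappa_q$ is positive, decreasing and convex. Moreover, $g_q(x)\ge\kappa_q(z)h(x^q)$ whenever $x>0$ and $h_+(x)\le z$.
\end{lemma}

\begin{proof}
Put $\mathcal N(y):=g_q(e^y)$ and $\mathcal D(y):=h(e^{qy})$. Both vanish at $0$, and
\[
\mathcal D'(y)=q^2ye^{qy},\qquad
\omega(y):=\frac{\mathcal N'(y)}{\mathcal D'(y)}=\frac1q\int_0^{q-1}e^{-vy}\,dv .
\]
The function $\omega$ is positive, decreasing and convex on $\mathbb R$. The ratio $\mathcal N/\mathcal D$ is a weighted mean of $\omega$ between $0$ and $y$. Hence it is positive, tends to $\omega(0)=\kappa_q(0)$ as $y\to0$, and is at least $\kappa_q(0)$ for $y<0$.

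Let $y>0$. Integration by parts gives $\mathcal N-\omega\mathcal D=\int_0^y\mathcal D(v)|\omega'(v)|\,dv$. Since $\frac d{dy}h(e^y)=ye^y$, we obtain
\begin{equation}\label{kder}
-\kappa_q'(h(e^y))=e^{-y}\,\frac{\mathcal D'(y)}{\mathcal D(y)}\int_0^1\frac{\mathcal D(vy)}{\mathcal D(y)}\,|\omega'(vy)|\,dv>0 .
\end{equation}
The function $\mathcal D(y)/\mathcal D'(y)=\int_0^y(1-v/y)e^{-qv}dv$ increases. The function $\mathcal D(y)/(y\mathcal D'(y))=\int_0^1(1-v)e^{-qvy}dv$ decreases, so $\mathcal D(vy)/\mathcal D(y)$ decreases in $y$ for $0<v<1$. Thus every factor in (\ref{kder}) decreases in $y$, and $\kappa_q$ is convex. The last assertion follows from the monotonicity of $\kappa_q$ and the bound for $y<0$.
\end{proof}

We pass to the theorem. Denote the given exponent by $q_0$; from here on $q$ and $R$ are variables. Replacing $T$ by an equivalent quantity, we may assume $np_*\ge T$. Put
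\[
f:=\max\bigl(\mathbf 1_B,e^{-Th(a)}\bigr),\qquad M_s:=\EE(f\mid\xi_1,\dots,\xi_s),\qquad U_s:=-T^{-1}\ln M_s\in[0,h(a)] .
\]
Since $M\le M_m$, it suffices to prove (\ref{mom}) for $M_m$.

\medskip
\emph{The comparison function.} For $0<\tau<1$ and $q\ge1$ let
\[
\Phi(\tau,q):=\min\bigl\{\tau h(\lambda)+q(1-\tau)h(R):\ \lambda,R>0,\ \tau\lambda+(1-\tau)R=a\bigr\}.
\]
At the minimum $\lambda=R^q$, where $R=R(\tau,q)\in(1,a]$ solves $\tau R^q+(1-\tau)R=a$. In particular, the exponent in (\ref{mom}) is $\Phi(t,q_0)$. The Lagrange multiplier is $\ln\lambda$, so differentiation at the minimizer gives
\begin{equation}\label{env}
\partial_q\Phi=(1-\tau)h(R)=:u_*,\qquad
\partial_\tau\Phi=h(\lambda)-qh(R)-(\lambda-R)\ln\lambda=-g_q(R).
\end{equation}

For $q>1$ define a weight $k(u)$, $u\ge0$, depending on $(\tau,q)$. For $u\ge u_*$ put $k(u):=\kappa_q(u/(1-\tau))$, and continue $k$ to $[0,u_*]$ along its tangent at $u_*$. By Lemma \ref{l2}, $k$ is decreasing and convex, and
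\[
0<k(u)\le\kappa_q(u/(1-\tau))<1 .
\]
The function $G(u):=k(u)(\Phi-qu)_+$ is a product of two nonnegative nonincreasing convex functions, so it is convex. Since $\Phi-qu_*=\tau h(R^q)>0$, we have $G(u_*)=\tau g_q(R)$. Therefore
\begin{equation}\label{tangent}
G(u)\ge\tau g_q(R)-b\,(u-u_*),\qquad u\ge0,
\end{equation}
where
\[
b=b(\tau,q):=-G'(u_*)=q\kappa_q(h(R))-\frac{\tau h(R^q)}{1-\tau}\,\kappa_q'(h(R))>0 .
\]
The function $b$ extends smoothly across $q=1$, and $b(\tau,1)=0$ because $g_1\equiv0$.

Fix a small $\varepsilon>0$ and let $q(\tau)$ solve
\begin{equation}\label{ode}
q'(\tau)=-b(\tau,q(\tau))/\tau,\qquad q(t)=q_0 .
\end{equation}
The solution decreases and, by uniqueness, never reaches $1$. Hence it exists on a neighbourhood of $[t,1-\varepsilon]$. By (\ref{env}),
\begin{equation}\label{dPhi}
\frac d{d\tau}\Phi(\tau,q(\tau))=-g_q(R)-bu_*/\tau .
\end{equation}
For $m\le s\le s_0:=\lfloor(1-\varepsilon)n\rfloor$ put
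\[
\varphi_s:=-T^{-1}\ln\EE M_s^{q(s/n)},\qquad \Delta_s:=\Phi(s/n,q(s/n))-\varphi_s .
\]
We have to bound $\Delta_m$ from above.

\medskip
\emph{One trial.} Let $m\le s<s_0$, $\tau:=s/n$, $q:=q(\tau)$, and take $R,u_*,\Phi,k,b$ at the point $(\tau,q)$. For fixed $\varepsilon$ all remainders below are uniform in $s$.

By Lemma \ref{l1}, the ratio $\rho:=M_{s+1}/M_s$ satisfies $h_+(\rho)\le U_s/(1-\tau)\le h(a)/\varepsilon$. So $\rho$ is bounded above, and Lemma \ref{l2} gives
\begin{equation}\label{gk}
g_q(\rho)\ge k(U_s)\,h(\rho^q).
\end{equation}
Put $F_i:=k(U_i)M_i^q$ for $i=s,s+1$. On $[0,h(a)]$ the function $\ln k$ is decreasing and uniformly Lipschitz, since $|k'|\le|k'(u_*)|$ and $k\ge k(h(a))$. Also $U_s-U_{s+1}=T^{-1}\ln\rho$. Hence $F_{s+1}/F_s=\rho^{\tilde q}$ with $q\le\tilde q\le q+O(1/T)$. The identity $h(e^{qy})=q^2y^2\int_0^1ve^{qvy}dv$ now shows that
\begin{equation}\label{hh}
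h(F_{s+1}/F_s)\le(\tilde q/q)^2\max(1,\rho)^{\tilde q-q}\,h(\rho^q)\le(1+o(1))\,h(\rho^q).
\end{equation}

Write $\Ent F:=\EE(F\ln F)-\EE F\,\ln\EE F$. For a positive function of independent variables, $\Ent F$ is at most the sum of its expected entropies in the separate variables \cite[Theorem 4.10]{BLM}. For $F_{s+1}$ these $s+1$ terms are equal by symmetry. We also have $\Ent F\le\EE[z\,h(F/z)]$ for every constant $z>0$. Apply this in the variable $\xi_{s+1}$ with $z=F_s$ to get
\[
\Ent F_{s+1}\le(s+1)\,\EE\bigl[F_s\,h(F_{s+1}/F_s)\bigr].
\]
The conditional mean of $\rho$ given $\xi_1,\dots,\xi_s$ is $1$. Therefore (\ref{gk}) and (\ref{hh}) yield
\begin{equation}\label{step}
\EE M_{s+1}^q-\EE M_s^q=\EE\bigl[M_s^q\,g_q(\rho)\bigr]\ge(1-o(1))\,\frac{\Ent F_{s+1}}{s+1}.
\end{equation}

Next we bound the entropy from below. Write $U:=U_{s+1}$ and $\EE M_{s+1}^q=e^{-T\psi}$. Then $Y:=e^{T(\psi-qU)}$ is a probability density and $F_{s+1}=e^{-T\psi}k(U)Y$. Put $\bar u:=\EE(UY)\in[0,h(a)]$. Jensen's inequality for $x\ln x$ under the density $Y$, and the bound $Y\ln Y\ge-1$, give
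\[
\Ent\bigl(k(U)Y\bigr)\ge\EE\bigl[k(U)Y\ln Y\bigr]\ge T\,\EE\bigl[Y\,k(U)(\psi-qU)_+\bigr]-1 .
\]
Since $(\psi-qU)_+\ge(\Phi-qU)_+-(\Phi-\psi)_+$, it follows from (\ref{tangent}) that
\[
\Ent F_{s+1}\ge e^{-T\psi}(TV-1),\qquad V:=\tau g_q(R)-b(\bar u-u_*)-(\Phi-\psi)_+ .
\]
The quantity $V$ is bounded. Substitute this into (\ref{step}) and use $1-x\le e^{-x}$:
\[
\varphi_s\ge\psi+\frac{V-o(1)}{s+1}.
\]
Another use of Jensen's inequality under the density $Y$, together with (\ref{ode}), gives
\[
\psi\ge\varphi_{s+1}+\bigl(q(\tau)-q(\tau+1/n)\bigr)\bar u=\varphi_{s+1}+\frac{b\bar u}{\tau n}+o(1/n).
\]
In particular $\psi\ge\varphi_{s+1}$, so $(\Phi-\psi)_+\le(\Delta_{s+1})_++O(1/n)$. When the last two displays are combined, the terms containing $\bar u$ cancel:
\[
\varphi_s\ge\varphi_{s+1}+\frac{g_q(R)+bu_*/\tau}n-\frac{(\Delta_{s+1})_+}{s+1}-o(1/n).
\]
By (\ref{dPhi}) this implies
\begin{equation}\label{rec}
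(\Delta_s)_+\le\frac{s+2}{s+1}\,(\Delta_{s+1})_++o(1/n).
\end{equation}

\medskip
\emph{Summation.} We have $\EE M_{s_0}^q\le\EE f\le e^{-Th(a)+o(T)}$ for every $q\ge1$. The choice $R=1$ in the definition of $\Phi$ gives $\Phi(\tau,q)\le\tau h((a-1+\tau)/\tau)$, which tends to $h(a)$ as $\tau\to1$. Hence $\Delta_{s_0}\le C_a\varepsilon+o(1)$, where $C_a$ depends only on $a$. Iterating (\ref{rec}), we get $\Delta_m\le C_a\varepsilon/t+o(1)$.

Finally, $q(m/n)\to q_0$ and $U_m$ is bounded, so replacing $q(m/n)$ by $q_0$ changes $\varphi_m$ by $o(1)$. As $\varepsilon$ is arbitrary, (\ref{mom}) follows. Markov's inequality then gives (\ref{tail}). \qed

\section{Proof of Theorem \ref{th2} and Corollary \ref{cor1}}

\emph{The upper bound.} We prove a slightly more general statement by induction on $r$. Let $0=t_0<t_1<\dots<t_r$ and $\theta_k>0$ be arbitrary. Suppose that $T\to\infty$, $n_k/n\to t_k$, $np_*\ge(1+o(1))T$ and $\alpha_k\le e^{-\theta_kT+o(T)}$ for all $k$. Then $\alpha\le e^{-JT+o(T)}$, where
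\[
J:=\min\Bigl\{\sum_{k=1}^r(t_k-t_{k-1})h(x_k):\ x_k\ge1,\ \ t_kh(\bar x_k)\ge\theta_k,\ \ k=1,\dots,r\Bigr\}.
\]
We call the minimized sum the cost of the vector $x$.

For $r=1$ we have $J=\theta_1$. Let $r\ge2$, and write $t:=t_{r-1}$, $t':=t_r$. Define $a>1$ by $t'h(a)=\theta_r$ and put $u_0:=(t'-t)h(a)$. For $0<u<u_0$ define $R\in(1,a)$, $\lambda>a$ and $\Lambda(u)$ by
\[
(t'-t)h(R)=u,\qquad t\lambda+(t'-t)R=t'a,\qquad \Lambda(u):=th(\lambda).
\]
For $u\ge u_0$ put $\Lambda(u):=\theta_r-u$. The function $M:=\PP(A_r\mid\xi_1,\dots,\xi_{n_{r-1}})$ is symmetric, and for every $u>0$
\begin{equation}\label{prof}
\PP(M\ge e^{-uT})\le e^{-\Lambda(u)T+o(T)} .
\end{equation}
For $u\ge u_0$ this is Markov's inequality. For $u<u_0$ it is (\ref{tail}) with $q=\ln\lambda/\ln R$, and with $n_r$, $t/t'$, $t'T$ in place of $n$, $t$, $T$.

Let $J'(u)$ be the minimum for the first $r-1$ stages, with $\theta_{r-1}$ replaced by $\max(\theta_{r-1},\Lambda(u))$. We claim that
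\begin{equation}\label{dp}
u+J'(u)\ge J .
\end{equation}
Take a minimizer $x_1,\dots,x_{r-1}$ for $J'(u)$ and put $z:=\bar x_{r-1}$.

If $u<u_0$, then $z\ge\lambda$. Appending $x_r=R$ gives an admissible vector of cost $J'(u)+u$. If $u\ge u_0$ and $z\ge a$, append $x_r=a$ at the cost $u_0\le u$.

If $u\ge u_0$ and $z<a$, first add $a-z$ to each $x_k$. Since $h'=\ln$ is concave, the cost grows by
\[
\int_0^{a-z}\sum_{k<r}(t_k-t_{k-1})\ln(x_k+y)\,dy\le t\bigl(h(a)-h(z)\bigr)\le(\theta_r-u_0)-(\theta_r-u)=u-u_0 .
\]
Then append $x_r=a$ at the cost $u_0$. This proves (\ref{dp}).

Now fix $\delta>0$ and an integer $l\ge J/\delta$. Split $\alpha=\EE[\mathbf 1_{A_1\cap\dots\cap A_{r-1}}M]$ according to the size of $M$:
\[
\alpha\le e^{-l\delta T}+\sum_{j=1}^le^{-(j-1)\delta T}\,\PP\bigl(A_1\cap\dots\cap A_{r-1}\cap\{M\ge e^{-j\delta T}\}\bigr).
\]
The event $A_{r-1}\cap\{M\ge e^{-j\delta T}\}$ is symmetric in the first $n_{r-1}$ trials. By (\ref{prof}) and the induction hypothesis, the $j$-th probability is at most $e^{-J'(j\delta)T+o(T)}$. So (\ref{dp}) gives $\alpha\le e^{-(J-\delta)T+o(T)}$, and the induction is complete.

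For finite $\sigma$ apply this statement with $T=\sigma L$ and with $\theta_k/\sigma$ in place of $\theta_k$. The substitution $x_k=1+y_k/\sqrt\sigma$ turns $JT$ into $J_\sigma L$.

If $\mu/L\to\infty$, the same bound holds for every finite $\sigma$. As $\sigma\to\infty$, the functions $H_\sigma$ increase to $H_\infty$ locally uniformly. The minimizers in (\ref{J}) stay bounded, because a constant vector shows that $J_\sigma\le\max_k\theta_k/t_k$. Passing to a convergent subsequence, we get $\liminf_{\sigma\to\infty}J_\sigma\ge J_\infty$. This proves the upper bound in all cases.

\medskip
\emph{Attainment.} Let $y$ be a minimizer in (\ref{J}), and define $z_k\le\bar y_k$ by $t_kH_\sigma(z_k)=\theta_k$. Put $d:=\sqrt{L\mu(1-p_*)}$ and
\[
A_k:=\{\nu_*(n_k)\ge n_kp_*+t_kz_kd\}.
\]
If $m/n\to t>0$ and $z\ge0$, the classical binomial tail estimates give
\[
\PP\bigl(\nu_*(m)\ge mp_*+tzd\bigr)=e^{-tH_\sigma(z)L+o(L)} .
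\]
For $\sigma<\infty$ this is the Poisson range, since $p_*=O(L/n)\to0$. For $\sigma=\infty$ it is the moderate deviation range, since $L=o(\mu(1-p_*))$. Hence $\alpha_k=e^{-(\theta_k+o(1))L}$.

All the $A_k$ occur if, for each $k$, the increment $\nu_*(n_k)-\nu_*(n_{k-1})$ exceeds its mean by at least $(t_k-t_{k-1})y_kd$; here $n_0:=0$. These increments are independent, so $\alpha\ge e^{-J_\sigma L+o(L)}$. Theorem \ref{th2} follows. \qed

\medskip
For Corollary \ref{cor1} take $t_1=c^2$ and $\theta_1=P^{-2}$. When $\sigma=\infty$ and $c<P<1/c$, both constraints in (\ref{J}) are active, and
\[
y_1=\frac{\sqrt2}{cP}>y_2=\frac{\sqrt2\,(1-c/P)}{1-c^2}>0,\qquad J_\infty=\frac{P^2-2cP+1}{P^2(1-c^2)} .
\]
Since $L\sim P^2\ln(1/\alpha_1)$, this is the exponent in (\ref{sav}).

For $\sigma<\infty$ define $y_k'$ by $H_\sigma(y_k')=y_k^2/2$. The function $\sqrt{H_\sigma}$ is strictly concave, because $2h(x)<x\ln^2x$ for $x>1$. Hence $y'$ has cost $J_\infty$, satisfies the first constraint, and satisfies the second one strictly. Decreasing $y_2'$ slightly shows that $J_\sigma<J_\infty$. \qed

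\section{Proof of Theorem \ref{th3}}

Theorems \ref{th3} and \ref{th4} rest on the next proposition. It says that, given a rare event, the logarithm of the level reached on any subsample is essentially bounded by an additive function of that subsample. The chain rule behind it is the one used by Nisan and Zuckerman \cite{NZ} to sample weak random sources. Here we need nonnegative weights and errors that depend on neither $n$ nor $N$. For $I\subset[n]:=\{1,\dots,n\}$ we write $u(I):=\sum_{i\in I}u_i$.

\begin{proposition}\label{pr1}
There is an absolute constant $C\ge1$ with the following property. Let $B$ be an event of positive probability determined by $\xi_1,\dots,\xi_n$. Put $\QQ:=\PP(\,\cdot\mid B)$ and $M_i:=\PP(B\mid\xi_1,\dots,\xi_i)$. Then there are functions $u_i=u_i(\xi_1,\dots,\xi_i)$ with
\[
0\le u_i\le\max\bigl(2,\ln(M_i/M_{i-1})\bigr)\qquad\QQ\text{-a.s.}
\]
such that, for all $0<\delta\le1/2$, $x>0$, $I\subset[n]$ and every event $A$ determined by $(\xi_i)_{i\in I}$,
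\begin{gather}
\QQ\Bigl((1-\delta)\,u([n])>\ln\frac1{\PP(B)}+x\Bigr)\le e^{-\delta x/C},\label{tot}\\
\QQ\Bigl(A,\ (1+\delta)\,u(I)<\ln\frac1{\PP(A)}-2x\Bigr)\le e^{-x}+e^{-\delta x/C}.\label{sub}
\end{gather}
\end{proposition}

\begin{proof}
Put $\rho_i:=M_i/M_{i-1}$, with $\rho_i:=1$ if $M_{i-1}=0$, and $z_i:=\ln\rho_i$. Under $\QQ$ the conditional law of $\xi_i$ given the past has density $\rho_i$, and $z([n])=\ln(1/\PP(B))$.

For $v=\min(\ln\rho,2)$ there is an absolute constant $C\ge1$ such that
\[
\rho v^2e^{|v|/2}\le C(\rho v-\rho+1),\qquad\rho>0 .
\]
Indeed, the bracket equals $h(\rho)$ for $\rho\le e^2$ and $\rho+1$ for $\rho\ge e^2$. So the ratio of the two sides stays bounded as $\rho$ tends to $0$, $1$ or $\infty$.

Define
\[
v_i:=\min(z_i,2),\qquad e_i:=\EE_{\QQ}(v_i\mid\xi_1,\dots,\xi_{i-1}),\qquad u_i:=(z_i-2)_++e_i .
\]
Then $e_i=\EE(\rho_iv_i-\rho_i+1\mid\xi_1,\dots,\xi_{i-1})\in[0,2]$, which gives the bounds on $u_i$. Also $z_i-u_i=v_i-e_i$. For $|\beta|\le1/2$ we have $e^{\beta v}\le1+\beta v+\beta^2v^2e^{|v|/2}$, whence
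\[
\EE_{\QQ}(e^{\beta v_i}\mid\xi_1,\dots,\xi_{i-1})\le\exp\{(\beta+C\beta^2)e_i\}.
\]
Since $e_i\le u_i$, successive conditioning gives $\EE_{\QQ}\exp\{\beta(z(I)-u(I))-C\beta^2u(I)\}\le1$. Take $\beta=\pm\delta/C$:
\begin{equation}\label{zu}
\QQ\bigl(z(I)>(1+\delta)u(I)+x\bigr)\le e^{-\delta x/C},\qquad
\QQ\bigl((1-\delta)u(I)>z(I)+x\bigr)\le e^{-\delta x/C}.
\end{equation}
The second inequality with $I=[n]$ is (\ref{tot}).

For every real $y$,
\[
\QQ(A,\ z(I)\le y)\le e^y\,\EE\Bigl[\mathbf 1_A\prod_{i\notin I}\rho_i\Bigr]=e^y\,\PP(A).
\]
To see the equality, fix $(\xi_i)_{i\in I}$ and integrate the other variables from the largest index down. Each $\rho_i$ integrates to $1$ in $\xi_i$ for all values of the earlier variables. The choice $y=\ln(1/\PP(A))-x$ and the first inequality in (\ref{zu}) give (\ref{sub}).
\end{proof}

\begin{lemma}\label{l3}
Fix a sufficiently small $\delta>0$ and put
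\[
\gamma_n:=\min\Bigl(1,\ \frac{\max\bigl(2,\ln(3L/(\delta\mu))\bigr)}{(1+3\delta)L}\Bigr).
\]
There is $c_\delta>0$ such that, under $(\ref{lev})$ and for large $n$,
\[
\frac\alpha{\alpha_r}\le\sup_{w\in\mathcal W(\gamma_n)}\PP\bigl(W(t_k+2\delta)\ge\theta_k-7\delta\ \text{ for all }k<r\bigr)+e^{-c_\delta L}.
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{pr1} to $B=A_r$, and put $n':=\lfloor(1-\delta)n\rfloor\ge n_{r-1}$. Take $\eta_1,\dots,\eta_{n'}$ independent of the trials, and arrange the first $n'$ trials in order of increasing $\eta_i$. For $k<r$ let $I_k$ consist of the first $n_k$ indices in this order. Let $A_k'$ be the event $A_k$ evaluated on $(\xi_i)_{i\in I_k}$. The measure $\QQ$ is exchangeable, so
\[
\alpha/\alpha_r=\QQ(A_1'\cap\dots\cap A_{r-1}').
\]
Put $w_i:=u_i/((1+3\delta)L)$ for $i\le n'$. Each of the following statements holds outside an event whose probability is exponentially small in $L$.

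(a) $\sum w_i\le1$. This is (\ref{tot}) with $x=\delta L$.

(b) On $A_k'$ we have $w(I_k)\ge(\theta_k-3\delta)/((1+\delta)(1+3\delta))\ge\theta_k-7\delta$. This is (\ref{sub}) with $x=\delta L$, applied for fixed $\eta$.

(c) $I_k\subset\{i:\eta_i\le t_k+2\delta\}$. This follows from Hoeffding's inequality, since $(1-\delta)(t_k+2\delta)>t_k$ and $L=o(n)$.

(d) $\max w_i\le\gamma_n$. Stopping $M_i$ at its first value below $\alpha_r^2$ shows that $\QQ(\min_iM_i<\alpha_r^2)\le\alpha_r$. Outside this event Lemma \ref{l1} gives $h_+(M_i/M_{i-1})\le3L/(\delta\mu)$ for $i\le n'$. As $h(x)\ge x$ for $x\ge e^2$, we get $u_i\le\max(2,\ln(3L/(\delta\mu)))$. The bound $w_i\le1$ follows from (a).

The vector $w$ depends only on the trials, so it is independent of $\eta$. Conditioning on the trials completes the proof.
\end{proof}

We now prove the upper bound in Theorem \ref{th3}. Its assumptions imply that $K\to\infty$, $K=o(L)$, and $\gamma_n\le1/K$ for large $n$.

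For $k<r$ put $\tilde t_k:=t_k+2\delta$ and $\tilde\theta_k:=\theta_k-7\delta$, keeping the endpoints $(0,0)$ and $(1,1)$. Let $\tilde x_1\ge\dots\ge\tilde x_r>0$ be the slopes of the concave majorant of these points, and let $\tilde D$ be the corresponding value of $D$. The numbers $b_k:=\ln(\tilde x_k/\tilde x_{k+1})$ are nonnegative, and $b_k>0$ only if the majorant passes through $(\tilde t_k,\tilde\theta_k)$. Summation by parts gives
\[
\sum_{k<r}b_k\tilde\theta_k=\tilde D-\ln\tilde x_r .
\]
Further, $\sum_{k<r}b_kW(\tilde t_k)=\sum_iw_i\beta(\eta_i)$, where $\beta=\ln(\tilde x_k/\tilde x_r)$ on $(\tilde t_{k-1},\tilde t_k]$. Note that $\EE e^{\beta(\eta_i)}=1/\tilde x_r\ge1$. For $w\in\mathcal W(1/K)$, Jensen's inequality yields
\[
\EE\exp\Bigl\{K\sum_iw_i\beta(\eta_i)\Bigr\}\le\prod_i\tilde x_r^{-Kw_i}\le\tilde x_r^{-K}.
\]
By Markov's inequality and Lemma \ref{l3}, $\alpha/\alpha_r\le e^{-K\tilde D}+e^{-c_\delta L}$. The last term is negligible, and $\tilde D\to D$ as $\delta\to0$. This is the required bound.

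For attainment take $A_k:=\{\nu_*(n_k)\ge\theta_kK\}$. We have $K\ln(K/\mu)\sim L$, and
\[
\PP(\nu_*(n_k)\ge j)\le(e\mu/j)^j,\qquad \PP(\nu_*(n)=K)\ge(\mu/K)^Ke^{-2\mu}.
\]
Hence (\ref{lev}) holds.

Given $A_r$, choose $K$ of the occurrences of the rarest outcome at random. Their positions form a uniform $K$-subset of $[n]$. All the $A_k$ occur if, for each $k$, exactly $\lceil v(t_k)K\rceil$ of these positions lie in $[n_k]$. Since $K\to\infty$ and $K=o(n)$, Stirling's formula shows that this hypergeometric probability is $e^{-(D+o(1))K}$. \qed

\section{Proof of Theorem \ref{th4} and Corollary \ref{cor2}}

Under the assumptions of Theorem \ref{th4} we have $\gamma_n\le\gamma$ for large $n$. The increment $W(t_k+2\delta)-W(t_k)$ has mean at most $2\delta$, so it exceeds $\sqrt\delta$ with probability at most $2\sqrt\delta$. Lemma \ref{l3} gives
\[
\limsup\frac\alpha{\alpha_r}\le\sup_{w\in\mathcal W(\gamma)}\PP\bigl(W(t_k)\ge\theta_k-7\delta-\sqrt\delta\ \text{ for all }k<r\bigr)+2r\sqrt\delta .
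\]
Letting $\delta\to0$, we obtain the upper bound.

For attainment fix a small $\delta>0$. Choose $w\in\mathcal W(\gamma)$ for which the probability in the definition of $\Psi_\gamma$ is at least $\Psi_\gamma-\delta$. Multiply the weights by $1-\delta/2$, adjoin further weights so that the sum is $1$, and perturb them slightly within the simplex. This gives $w_1,\dots,w_d\in(0,\gamma)$ with $\sum w_i=1$ and
\[
\PP\bigl(W(t_k)\ge\theta_k-2\delta\ \text{ for all }k<r\bigr)\ge\Psi_\gamma-\delta .
\]
By avoiding countably many hyperplanes, we may also assume that $\sum l_iw_i=1$ has no solution in nonnegative integers except $l_1=\dots=l_d=1$.

Take $N=d+1$ and $p_i=e^{-w_iL}/n$ for $i\le d$, so that $\mu\ge e^{-\gamma L}$. Put $S(m):=\sum_{i\le d}w_i\nu_i(m)$ and
\[
A_r:=\{S(n)\ge1\},\qquad A_k:=\{S(n_k)\ge\theta_k-2\delta\},\quad k<r .
\]
For nonnegative integers $l_i$ we have $\PP(\nu_i(n)\ge l_i\text{ for all }i\le d)\le\exp\{-L\sum l_iw_i\}$. Each $A_k$ is covered by a fixed finite number of such events, one for each minimal vector $l$ reaching the threshold. Hence $\alpha_k=O(e^{-(\theta_k-2\delta)L})$ for $k<r$. By the choice of the weights, $\alpha_r\le(1+o(1))e^{-L}$.

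The event that each of the outcomes $1,\dots,d$ occurs exactly once lies in $A_r$ and has probability $(1+o(1))e^{-L}$. Given this event, the positions of these outcomes divided by $n$ converge in law to $(\eta_1,\dots,\eta_d)$. Thus $\alpha_r\sim e^{-L}$ and $\liminf\alpha/\alpha_r\ge\Psi_\gamma-\delta$. If $\delta\to0$ slowly enough with $n$, then (\ref{lev}) holds and $\alpha/\alpha_r\to\Psi_\gamma$.

For $\gamma=1$ it remains to replace $S$ by the Pearson statistic. Fix $n$, put $w_{d+1}:=0$, and split each outcome $i$ into $\lceil Zp_i(1+w_i)\rceil$ equiprobable outcomes, where $Z\to\infty$. Each of these has probability $(1+o(1))/(Z(1+w_i))$. With probability tending to $1$, no new outcome is repeated in $n$ trials. In that case $m(X(m)+m)$ is the sum of the reciprocal probabilities of the first $m$ observed outcomes. Therefore, for all $m\le n$,
\[
Z^{-1}m\bigl(X(m)+m\bigr)-m-S(m)\to0\quad\text{in probability.}
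\]
The variable $S(n_k)$ takes finitely many values. So, for suitable critical values, the event $\{X(n_k)>x_k^*\}$ differs from $A_k$ by an event whose probability tends to $0$ as $Z\to\infty$. Choosing $Z=Z(n)$ so large that these probabilities are $o(e^{-L})$ completes the proof of Theorem \ref{th4}. \qed

\medskip
For Corollary \ref{cor2} we have to compute $\Psi_1$. If $P\ge1/c$, take many equal weights and apply the law of large numbers.

The other two cases use the following theorems of Frankl on a family $\mathcal F$ of $m$-subsets of $[n]$.
\begin{itemize}
\item If $\mathcal F$ has no $s+1$ pairwise disjoint members and $n\ge(2s+1)m-s$, then $|\mathcal F|\le\binom nm-\binom{n-s}m$ \cite{Fr13}.
\item If every $j+1$ members of $\mathcal F$ have a common element and $(j+1)m\le jn$, then $|\mathcal F|\le\binom{n-1}{m-1}$ \cite{Fr76}.
\end{itemize}
Extend $w\in\mathcal W(1)$ by zeros, and put $m:=\lfloor c^2n\rfloor$ and $\mathcal F:=\{I:|I|=m,\ w(I)\ge P^{-2}-\delta\}$. Then $|\mathcal F|/\binom nm\to\PP(W(c^2)\ge P^{-2}-\delta)$ as $n\to\infty$.

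In the second case let $s=\lfloor P^2\rfloor$. For small $\delta$ we have $P^{-2}-\delta>1/(s+1)$, so $\mathcal F$ has no $s+1$ disjoint members. Hence $\Psi_1\le1-(1-c^2)^s$, and $s$ weights equal to $1/s$ give equality.

In the third case, for small $\delta$, the complement of each member of $\mathcal F$ carries less than $1/(j+1)$ of the total weight. So every $j+1$ members have a common element. Hence $\Psi_1\le c^2$, and the single weight $1$ gives equality. \qed

\begin{remark}
For $\gamma=1$ the proof of the upper bound does not use Lemma \ref{l1}. The bound $\alpha\le(\Psi_1+o(1))\alpha_r$ therefore holds for symmetric statistics of independent identically distributed observations in any measurable space.
\end{remark}

\end{document}
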